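# The Unsmoothed Distributed Support Vector Machine Has One Fixed Point on Average but Does Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract:** The communication-efficient surrogate likelihood (CSL) method can be run for a sparse support vector machine (SVM) without smoothing the hinge loss. Earlier work bounds its statistical error. We ask whether it converges. Suppose that $m$ machines hold $n$ observations each and that $q$ features are relevant. Over a wide range of $m$, we show that the expected number of fixed points near the target tends to one. Nevertheless, once $m\ge2$, the probability that any such fixed point exists is $e^{-\Theta(q)}$. Outside an event of exponentially small probability, and from every good initial estimator, each step after the second has length at least $cq/n$. This length is sharp up to logarithms. The results cover the lasso and the local linear approximation (LLA) of the SCAD penalty, and they allow the logarithm of the dimension to grow as a power of $n$.

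**Keywords:** distributed learning; support vector machine; surrogate loss; fixed point; non-convergence; LLA algorithm

**MSC:** 62H30; 62J07; 68W15

## 1. Introduction

The support vector machine [1] fits a linear classifier by minimizing the hinge loss. This loss is piecewise linear, so a sparse SVM is determined by the few observations that lie exactly on its margin. In this work, we study what this implies for distributed training.

In the surrogate approach, one machine repeatedly minimizes its own loss plus a linear correction computed from the global gradient. The approach was developed by Shamir et al. [2], Wang et al. [3] and Jordan et al. [4]. For a smooth loss, the pooled estimator is a fixed point of the update, and Fan et al. [5] gave conditions for linear convergence to it. For nonsmooth losses, Wang et al. [6] and Tan et al. [7] first smooth the loss. Wang and Lian [8] instead used subgradients and bounded the statistical error for quantile regression.

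Zhou and Shen [9] proposed the subgradient version for the SVM. They also stated that its LLA form stops at the pooled oracle estimator after two iterations, with probability tending to one. On one machine, this is a result of Zhang et al. [10]. With several machines, however, the subgradient correction does not generally make the pooled estimator a fixed point. Does the update have any fixed point? To our knowledge, this question has not been studied. Error bounds do not answer it. Neither does the familiar oscillation of subgradient descent, since each step here is an exact minimization and the method terminates when $m=1$.

We prove three results, in a regime where $mq^3$ is smaller than $n$ by logarithmic factors.

- The iterates come within $q/n$ of the pooled estimator, up to logarithms (Theorem 1).
- The expected number of fixed points is $e^{o(q)}$, and it tends to one when $q$ grows slowly enough (Theorem 2).
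- For every $m\ge2$, a fixed point exists only with probability $e^{-\Theta(q)}$. With probability at least $1-Ce^{-cq}$, the algorithm cycles forever with steps of length at least $cq/n$ (Theorem 3, our main result).

The proofs adapt several known ideas: tilings of zonotopes [11], the splitting of a distribution [12], and the comparison of planted and typical instances of random constraint problems [13]. The closest counting argument that we know is that of Wang, Díaz and Jiang [14], who count sharp local minima of a nonsmooth empirical risk through active sets and the Kac–Rice formula. Our main argument compares different assignments of one sample to the machines.

Section 2 defines the algorithm. Section 3 gives the results and proofs, Section 4 gives an example, and Section 5 concludes.

## 2. Problem Formulation

Let $(\mathbf x_i,y_i)$, $i\le N=mn$, be i.i.d., with $y_i\in\{-1,1\}$ and $\mathbf x_i=(1,x_{i1},\dots,x_{ip})^\top$. Put
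$$z_i=y_i\mathbf x_i,\qquad e_i(\beta)=1-z_i^\top\beta,\qquad L(\beta)=E(1-z^\top\beta)_+ .$$
Machine $k$ holds the $n$ indices in $\mathcal I_k$. As in [9], its loss and reported subgradient are
$$\widehat L_k(\beta)=\frac1n\sum_{i\in\mathcal I_k}e_i(\beta)_+,\qquad \nabla\widehat L_k(\beta)=-\frac1n\sum_{i\in\mathcal I_k}\mathbf 1\{e_i(\beta)\ge0\}z_i .$$
Their averages over $k$ are $\widehat L$ and $\nabla\widehat L$. We write $\partial$ for the subdifferential, and $\|\cdot\|$ for the Euclidean or operator norm. The intercept is not penalized.

**Algorithm 1** (CSLSVM [9]). Given $\beta^{(0)}$, for $t=0,1,\dots$ choose
$$\beta^{(t+1)}\in\arg\min_b\Big\{\widehat L_1(b)-b^\top\big(\nabla\widehat L_1(\beta^{(t)})-\nabla\widehat L(\beta^{(t)})\big)+\sum_{j=1}^p\lambda_j|b_j|\Big\}.\tag{1}$$
For the lasso, $\lambda_j=\lambda$. For the LLA of the SCAD penalty with parameter $a>2$,
$$\lambda_j=\min\{\lambda,\ (a\lambda-|\beta_j^{(t)}|)_+/(a-1)\}.$$

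The target $\theta$ minimizes $L(b)+\lambda\sum_{j\ge1}|b_j|$ in the lasso case and $L(b)$ in the SCAD case. Let $S$ consist of the index $0$ and the $q\ge1$ indices $j\ge1$ with $\theta_j\neq0$. Put $d=q+1$. Given an integer $s\ge d$ and a small constant $c_0$, the set of good initial estimators is
$$\Theta=\big\{\beta:\ \#\{j\ge1:\beta_j\ne0\}<s,\ \ \|\beta-\theta\|\le c_0/m\big\}.$$

In the SCAD case, following [9,10], we also require $\|\beta-\theta\|_\infty\le\lambda$ in $\Theta$, and we assume $|\theta_j|\ge(a+1)\lambda$ for $j\in S\setminus\{0\}$. For $\beta^{(t)}\in\Theta$, the weights are then $0$ on $S$ and $\lambda$ off $S$.

In both cases, therefore, the penalty in (1) is one fixed function $g$ as long as $\beta^{(t)}\in\Theta$. The *pooled estimator* $\widehat\beta$ is the minimizer of $\widehat L+g$ of least norm. A *fixed point* is a vector $\beta\in\Theta$ that is the unique solution of (1) when $\beta^{(t)}=\beta$. Theorem 1 shows that, with high probability, requiring uniqueness excludes nothing. Let $\mathcal N$ be the number of fixed points.

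## 3. Convergence of the Distributed SVM

The distribution and all parameters may depend on $n$. Put
$$\ell=\log(pN),\qquad \eta=(ms^3\ell^6/n)^{1/4}.$$
We use the following assumptions, with fixed positive constants $c_0,C_0$.

**(A1)** Given $y$, the features have a density. For all $\|\alpha\|\le1$, $\beta\in\Theta$ and $\sigma>0$,
$$Ee^{c_0(z^\top\alpha)^2}\le C_0,\qquad E\big[e^{c_0(z^\top\alpha)^2}\mathbf 1\{|1-z^\top\beta|\le\sigma\}\big]\le C_0\sigma .$$

**(A2)** Within distance $c_0$ of $\theta$, the Hessian of $L$ is bounded by $C_0$ and is $C_0$-Lipschitz. Its block $H=\nabla^2L(\theta)_{SS}$ has all eigenvalues at least $c_0$.

**(A3)** For some $\tau\in(0,\lambda]$, we have $|\theta_j|\ge\tau$ for $j\in S\setminus\{0\}$ and $|\nabla_jL(\theta)|\le\lambda-\tau$ for $j\notin S$.

**(A4)** The law of $z_S$ is at least $c_0(\pi_1+\pi_2)$, where $\pi_1,\pi_2$ are probability laws on $\{\|z_S\|\le C_0\sqrt d\}$. Under $\pi_1$, $z^\top\theta\le1-c_0$. Under $\pi_2$, $z^\top\theta\ge1+c_0$. Under $\pi_1$, coordinate $0$ is a fair sign independent of the other coordinates, which have a log-concave density with covariance at least $c_0$ times the identity.

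**(A5)** $\eta\to0$ and $\ell\sqrt{s/N}=o(\tau)$.

**Remark 1.** *Assumptions (A1) and (A2) describe a regular margin. For SCAD, (A3) holds with $\tau=\lambda$. Assumption (A4) restricts only a component of the distribution away from the margin. For $s\asymp q$, the first condition in (A5) includes, up to logarithms, the regime $m^2q^4\log^2p\lesssim n$ of [9, Remark 2]. Section 4 checks the assumptions for Gaussian classes.*

All statements below assume (A1)–(A5) and hold for sufficiently large $n$. The positive constants $c,C$ depend only on $c_0,C_0$.

For $\beta\in\Theta$ and $\|\alpha\|\le1$, put $x=|1-z^\top\beta|/\sigma$ and $Y=|z^\top\alpha|$. Integrating (A1) over the level sets of a nonincreasing function $\psi\ge0$ gives
$$E[\psi(x)e^{c_0Y^2}]\le C_0\sigma\int_0^\infty\psi,\qquad\text{and in particular}\qquad Ee^{2Y-x}\le C\sigma.\tag{2}$$

Let $I(\beta)=\{i\le N:e_i(\beta)=0\}$. By (A1), almost surely any $d$ of the vectors $z_{iS}$ are linearly independent, and $|I(\beta)|\le d$ for all $\beta\in\Theta$ supported on $S$.

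### 3.1. Location of the Iterates

Define
$$X=\nabla L(\theta)-\nabla\widehat L(\theta),\qquad \Delta(\beta)=(\nabla\widehat L-\nabla\widehat L_1)(\beta)-(\nabla\widehat L-\nabla\widehat L_1)(\theta).$$
Let $\|\cdot\|_{(d)}$ be the largest Euclidean norm of any $d$ coordinates. Except in Proposition 1 and Step 2 below, we restrict vectors and subdifferentials to $\mathbb R^S$.

Let $B_R$ be the open ball of radius $R$ about $\theta$ in $\mathbb R^S$. Let $U$ be the closure of $B_r$, where $r=C_1\ell\sqrt{s/N}$ and $C_1$ is a large constant. Then $U\subset\Theta$, and $g(b)=-b^\top\nabla L(\theta)$ on $U$.

The *vertices* of the first machine and their *tiles* are
$$V=\{v\in U:\ |I(v)|=d,\ I(v)\subset\mathcal I_1\},\qquad Q_v=\partial\widehat L_1(v)-\nabla\widehat L_1(\theta).$$
If $Z_v$ has columns $z_i$, $i\in I(v)$, then $Q_v$ is a translate of $n^{-1}Z_v[0,1]^d$. For $u\in U$ and $v\in V$, write $u\to v$ if
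$$X-\Delta(u)\in Q_v,\quad\text{equivalently}\quad \nabla L(\theta)-\nabla\widehat L(u)\in\partial\widehat L_1(v)-\nabla\widehat L_1(u).\tag{3}$$

**Theorem 1.** *With probability at least $1-e^{-4s\ell}$, the following hold. The function $\widehat L+g$ has a unique minimizer $\widehat\beta\in U$, and $|I(\widehat\beta)|=d$. For every $\beta^{(0)}\in\Theta$, Algorithm 1 is well defined and $\beta^{(1)}\in U$. For $t\ge1$, problem (1) has a unique solution, which is the only $v\in V$ with $\beta^{(t)}\to v$, and*
$$\|\beta^{(t)}-\widehat\beta\|\le2^{2-t}r+Cs\ell^2/n .$$

**Remark 2.** *In the SCAD case, $\widehat\beta$ is thus the oracle estimator. On the event of Theorem 1, it can equal $\beta^{(t)}$ for some $t\ge2$ only if $I(\widehat\beta)\subset\mathcal I_1$. By exchangeability, this has probability at most $m^{-d}$. The two-step termination stated in [9] therefore fails for $m\ge2$. The argument there uses a subgradient of $\widehat L$ at the oracle estimator as a subgradient of $\widehat L_1$.*

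**Proof of Theorem 1.** We work on the events of Propositions 1 and 2 below.

*Step 1: the tiles.* Put $\epsilon=C\eta/\sqrt N$ with $C$ large. Since $\ell\sqrt{sr/n}+r^2=O(\eta/\sqrt N)$, Proposition 1 and (A2) give
$$\|\xi-\nabla\widehat L_1(\theta)-H(b-\theta)\|\le\epsilon,\qquad\|\Delta(b)\|\le\epsilon\tag{4}$$
for all $b\in U$ and $\xi\in\partial\widehat L_1(b)$.

Consider the function
$$b\mapsto\widehat L_1(b)-b^\top(\nabla\widehat L_1(\theta)+w),\qquad b\in\mathbb R^S.\tag{5}$$
A vertex $v$ minimizes it exactly when $w\in Q_v$, and does so uniquely when $w$ is interior to $Q_v$. Hence the tiles have disjoint interiors.

Suppose that $2\epsilon/c_0<R\le r$ and $\|w\|\le c_0R/2$. By (4), every subgradient of (5) on the boundary of $B_R$ has a positive outward component. The minimizers therefore form a nonempty polytope in $B_R$, whose extreme points belong to $V$. In particular,
$$\{w:\|w\|\le c_0R/2\}\subset\bigcup_{v\in V\cap B_R}Q_v.\tag{6}$$

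*Step 2: the inactive coordinates.* We use a primal–dual witness argument [15]. Let $\beta^{(t)}=\beta\in\Theta$. On $U$, the objective in (1) equals (5) with $w=(X-\Delta(\beta))_S$. Since $\|\beta-\theta\|\le c_0/m$, Proposition 1 and the choice of $C_1$ give
$$\|X\|_{(d)}+\|\Delta(\beta)\|_{(d)}\le c_0r/4.$$

Let $b\in B_r$ minimize (5), and let $\xi\in\mathbb R^{p+1}$ be a subgradient of $\widehat L_1$ at $b$ that certifies this. For $j\notin S$,
$$\begin{aligned}|(\xi-\nabla\widehat L_1(\beta)+\nabla\widehat L(\beta))_j|&\le|\nabla_jL(\theta)|+\|\xi-\nabla\widehat L_1(\theta)-X+\Delta(\beta)\|_{(d)}\\&\le\lambda-\tau+Cr<\lambda .\end{aligned}$$
Thus $b$ solves (1), and every solution vanishes off $S$. By convexity, (1) and (5) have the same minimizers.

*Step 3: uniqueness and contraction.* The function $\Delta$ takes finitely many values on $U$. By Proposition 2(i), almost surely no point $X-\Delta(u)$, $u\in U$, lies on the boundary of a tile. This proves uniqueness. The same argument, with $\widehat L$ in place of $\widehat L_1$ and with $\Delta=0$, proves the claims about $\widehat\beta$.

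Let $u\to v$. Since $\nabla L(\theta)\in\partial\widehat L(\widehat\beta)$, relation (3) equates an increment of $\partial\widehat L$ from $u$ to $\widehat\beta$ with an increment of $\partial\widehat L_1$ from $u$ to $v$. Proposition 1, (A2) and the arithmetic–geometric mean inequality give
$$\|H(v-\widehat\beta)\|\le\frac{c_0}5\big(\|v-u\|+\|u-\widehat\beta\|\big)+\frac{Cs\ell^2}n .$$
Hence $\|v-\widehat\beta\|\le\frac12\|u-\widehat\beta\|+Cs\ell^2/n$, and we iterate. □

**Proposition 1.** *With probability at least $1-e^{-5s\ell}$, we have $\|X\|_{(d)}\le C\sqrt{s\ell/N}$ and, for $L_*\in\{\widehat L_1,\widehat L\}$ and all $\beta,\beta'\in\Theta$,*
$$\|(\nabla L_*-\nabla L)(\beta)-(\nabla L_*-\nabla L)(\beta')\|_{(d)}\le C\ell\sqrt{\frac sn\Big(\|\beta-\beta'\|+\frac{s\ell}n\Big)} .$$
*At points supported on $S$, any subgradient may replace $\nabla L_*$.*

**Proof of Proposition 1.** Each bound below fails with probability at most $e^{-7s\ell}$ when its constant is large. The $d$-sparse unit vectors have a net of size $e^{Cs\ell}$, formed from a $1/4$-net for each support. Sub-Gaussian tails and a union bound give the bound on $X$. They also give
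$$\sum_{i\in A}(z_i^\top\alpha)^2\le C(|A|+s)\ell\tag{7}$$
for all $A\subset[N]$ and all $d$-sparse unit vectors $\alpha$.

Fix $n'\in\{n,N\}$ and $\sigma\ge s\ell/n$. Consider the functions
$$f(z)=z^\top\alpha\,\big(\mathbf 1\{z^\top\beta\le1\}-\mathbf 1\{z^\top\beta'\le1\}\big),$$
with $\alpha$ in the net and $\|\beta-\beta'\|\le\sigma$. By (2) and Cauchy–Schwarz, the set where the indicators differ has probability at most $C\sigma$, and $Ef^2\le C\sigma$.

Sparse half-spaces have at most $e^{Cs\ell}$ traces on $2N$ points. By the relative Vapnik–Chervonenkis inequality [16, Theorem 5.1], each such set contains at most $C(n'\sigma+s\ell)\le Cn'\sigma$ of the $n'$ observations. With (7), this gives $\sum_if(z_i)^2\le Cn'\sigma\ell$.

Let $\varepsilon_i$ be independent fair signs. Conditionally on the data, Hoeffding's inequality and a union bound over the traces and the net give
$$\sup_f\Big|\sum_i\varepsilon_if(z_i)\Big|\le C\ell\sqrt{sn'\sigma}.$$
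For $t^2\ge8n'\sup_fEf^2$, symmetrization [17, Lemma 2.3.7] gives
$$P\Big(\sup_f\Big|\sum_i(f(z_i)-Ef)\Big|>t\Big)\le4P\Big(\sup_f\Big|\sum_i\varepsilon_if(z_i)\Big|>t/4\Big).$$
A union bound over dyadic $\sigma$ proves the inequality. Changing the subgradient affects at most $d$ terms, which contribute at most $Cs\sqrt\ell/n$ by (7). □

The next proposition makes $X$ random while keeping the tiles fixed.

**Proposition 2.** *On an enlarged probability space, there are a set of hidden observations and a $\sigma$-field $\mathcal G$ with the following properties. Hidden observations satisfy $|e_i|\ge c_0/2$ on $U$. Their indices and all other vectors $z_{iS}$ are $\mathcal G$-measurable. Hence so are $V$, the tiles, and $\Delta$ on $U$. On an event $\mathcal E_0\in\mathcal G$ of probability at least $1-e^{-cN}$, conditionally on $\mathcal G$:*

*(i) $X$ has a density $f$ with respect to a measure $\nu$. If $Z$ has $d$ sample vectors as columns, each translate of $n^{-1}Z[0,1]^d$ or $N^{-1}Z[0,1]^d$ has $\nu$-measure equal to its volume, and its boundary is $\nu$-null.*

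*(ii) There is a vector $X'$ with $\|X'-X\|\le\epsilon$ and Lebesgue density $\rho$, such that $f(w)$ equals the value of $\rho$ at some point within $\epsilon$ of $w$.*

*(iii) Let $\rho^+(w)$ and $\rho^-(w)$ be the supremum and infimum of $\rho$ within distance $4\epsilon$ of $w$. Then*
$$\int\rho^+\le e^{Cd\eta},\qquad\int\rho^-\ge e^{-Cd\eta},\qquad\sup\rho\le(CN)^{d/2}.$$

**Proof of Proposition 2.** *Step 1: construction.* By (A4), we can generate each $z_{iS}$ as follows. With probability $c_0/2$, it has type 1 and law $\pi_1$. With probability $c_0$, it has type 2, and a fair coin selects between $z'\sim\pi_1$ and $z''\sim\pi_2$. Otherwise, it follows the residual law.

Hide all type 1 observations and the first type 2 observation. Let $\mathcal G$ contain everything in this construction except the type 1 vectors and the coin $B$ of that type 2 observation. The claim about $e_i$ follows from $r\sqrt d\to0$. Let $\mathcal E_0$ be the event that a type 2 observation exists and that at least $c_0N/4$ observations have type 1.

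For a $\mathcal G$-measurable vector $w_0$,
$$X=w_0+\frac1N\Big(\sum_{\text{type }1}z_i+Bz'\Big),\qquad B\in\{0,1\}.$$
Define $X'$ by replacing $Bz'$ with $(\upsilon,0,\dots,0)^\top$, where $\upsilon$ is independent and uniform on $[-1,1]$. Both $\|X'-X\|$ and $\|z'\|/N$ are at most $C\sqrt d/N\le\epsilon$.

Coordinate $0$ of $X$ lies on a translate of $\mathbb Z/N$. Let $\nu$ be $1/N$ times counting measure on that lattice, multiplied by Lebesgue measure in the other $q$ coordinates. The two values of $B$ give the two parity classes of the lattice. On one class $f=\rho$, and on the other $f=\rho(\cdot-z'/N)$. This proves (ii).

Take a uniform point in one of the parallelepipeds in (i). Its coordinate $0$ is a sum of $d\ge2$ independent uniform variables, each on an interval whose length is a multiple of $1/N$. Its density $\psi$ is therefore continuous and satisfies
$$N^{-1}\sum_{j\in\mathbb Z}\psi(t+j/N)=1\quad\text{for all }t,$$
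because this identity holds for one uniform variable on a half-open interval and is preserved by convolution. Hence the $\nu$-measure equals the volume. Coordinate $0$ is not constant on any facet, so the boundary is null. This proves (i).

*Step 2: regularity of $\rho$.* We have $\rho=\rho_0\otimes\rho_1$. The factor $\rho_0$ is a unimodal binomial histogram bounded by $C\sqrt N$. Its level sets are intervals, so
$$\Big|\int\rho_0^\pm-1\Big|\le8\epsilon\sup\rho_0\le C\eta.$$
The factor $\rho_1$ is log-concave on $\mathbb R^q$, with covariance at least $\varsigma^2$ times the identity, where $\varsigma=c/\sqrt N$.

The slicing theorem of Klartag and Lehec [18] bounds a log-concave density with covariance $\Sigma$ by $C^q(\det\Sigma)^{-1/2}$. This gives the bound on $\sup\rho$.

Translate $\rho_1$ to have mean zero, and let $\bar\rho=\rho_1(w_*)$ be its maximum. Integrating $\rho_1((w+w_*)/2)\ge(\bar\rho\rho_1(w))^{1/2}$ gives $\int(\bar\rho\rho_1)^{1/2}\le2^q$. The complement of the convex set $\{\rho_1\ge e^{-6q}\bar\rho\}$ therefore has mass at most $(2e^{-3})^q<0.1$.

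A one-dimensional log-concave law of variance one has density at most one, and mass at least $1/e$ on each side of its mean [19, Section 5]. Every half-space meeting the ball of radius $\varsigma/4$ about zero thus has mass at least $1/e-1/4>0.1$. By separation, the convex set contains this ball.

Put $t=16\epsilon/\varsigma=O(\eta)$. For $\|h\|\le4\epsilon$,
$$\rho_1((1-t)w+h)\ge\rho_1(w)^{1-t}\rho_1(h/t)^t\ge e^{-6qt}\rho_1(w).$$
It follows that
$$\rho_1^-((1-t)w)\ge e^{-6qt}\rho_1(w),\qquad \rho_1((1-t)w)\ge e^{-6qt}\rho_1^+(w).$$
Integrating, and using $\rho^+\le\rho_0^+\otimes\rho_1^+$ and $\rho^-\ge\rho_0^-\otimes\rho_1^-$, proves (iii). □

### 3.2. The Mean Number of Fixed Points

**Theorem 2.** *We have $|\log E\mathcal N|\le Cq\eta$. In particular, $E\mathcal N\to1$ if $q\eta\to0$.*

**Remark 3.** *The limit depends neither on the distribution nor on $m$. A vertex $v$ is fixed when $X\in Q_v+\Delta(v)$. Each tile is moved by its own small shift, which preserves the mean multiplicity of the covering but can create gaps and overlaps.*

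**Proof of Theorem 2.** Let $\mathcal E\in\mathcal G$ be the event that $\mathcal E_0$ and (4) hold. Then $P(\mathcal E^c)\le e^{-4s\ell}$. On $\mathcal E$, each tile has diameter at most $2\epsilon$. Proposition 2 therefore gives, for $u,v\in V$,
$$\int_{Q_v}\rho^-\le P(u\to v\mid\mathcal G)\le\int_{Q_v}\rho^+.\tag{8}$$

Take $u=v$ and sum over $v$. The tiles have disjoint interiors, so the sum is at most $e^{Cd\eta}$. For $4\epsilon/c_0\le R\le r$, the covering (6) gives
$$\begin{aligned}\sum_{v\in V\cap B_R}P(v\to v\mid\mathcal G)&\ge\int\rho^--\int_{\|w\|>c_0R/2}\rho\\&\ge e^{-Cd\eta}-P(\|X\|>c_0R/4\mid\mathcal G).\end{aligned}\tag{9}$$
For $R=r$, the last probability has mean at most $e^{-5s\ell}$.

On the event of Theorem 1, $\mathcal N=\#\{v\in V:v\to v\}$. Both counts are always at most $e^{2s\ell}$, since a unique solution of (1) in $\Theta$ is determined by its support and at most $s$ margin equations. Hence
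$$e^{-Cd\eta}-3e^{-2s\ell}\le E\mathcal N\le e^{Cd\eta}+2e^{-2s\ell}.$$
Since $e^{Cd\eta-2s\ell}\le1/N\le\eta$, the result follows. □

### 3.3. Non-Convergence with Two or More Machines

**Theorem 3.** *Let $m\ge2$. With probability at least $1-Ce^{-cq}$, simultaneously for all $\beta^{(0)}\in\Theta$,*
$$\|\beta^{(t+1)}-\beta^{(t)}\|\ge\frac{cq}n\qquad\text{for all }t\ge2 .$$
*Moreover,*
$$e^{-Cq}\le P(\mathcal N\ge1)\le Ce^{-cq}.$$

**Remark 4.** *Since $V$ is finite, the algorithm enters a cycle of period at least two. For $s\asymp q$, Theorem 1 shows that the step length is sharp up to a factor $\ell^2$. By Theorem 2, the rare samples that have a fixed point have exponentially many on average.*

*The reason is an imbalance between machines. Only $O(mq)$ observations lie within $O(q/n)$ of the pooled margin. A short step requires the first machine to hold order $q$ specified ones among them, in addition to its usual share of the rest.*

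**Proof of Theorem 3.** Let $\phi(x)=-\log(1-e^{-x})$, so that $\phi(x)\ge\max\{e^{-x},\log(1/x)\}$. For $A\subset[N]$ and $\beta\in U$, define
$$\Lambda_\sigma(A,\beta)=\sup_{\|\alpha\|\le1}\sum_{i\in A}\big\{(|z_i^\top\alpha|-x_i)_++\phi(x_i)\big\},\qquad x_i=|e_i(\beta)|/\sigma .$$
This quantity increases with $\sigma$ and measures how crowded the margin is. Define also
$$D_i(h)=e_i(\beta+h)_+-e_i(\beta)_++\mathbf 1\{e_i(\beta)\ge0\}z_i^\top h\ \ge0 .$$
Proposition 3 below gives constants $c_2\le1$ and $C_2$ for which the following bounds typically hold:
$$\Lambda_{2\sigma}(A,\beta)\le C_2|A|\sigma,\qquad\min_{\|h\|=\sigma}\sum_{i\in A}D_i(h)\ge c_2|A|\sigma^2.\tag{10}$$

*Step 1: regular vertices.* For a constant $T\ge1$, set
$$\sigma_0=d/n,\qquad\sigma_1=9T\sigma_0/c_2,\qquad\sigma_2=2T\sigma_1.$$
Choose $R=C\sqrt{d/N}$ so that $P(\|X\|>c_0R/4)\le e^{-d}$. For large $n$, we have $4\epsilon/c_0\le R$ and $R+\sigma_2\le r$.

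For $v\in V\cap B_R$, put $A_1=\mathcal I_1\setminus I(v)$, $A_2=[N]\setminus I(v)$ and
$$\Lambda(v)=\|Z_v\|^2+\Lambda_{\sigma_0}(A_1,v)+m^{-1}\Lambda_{\sigma_0}(A_2,v).$$
Call $v$ *regular* if $\Lambda(v)\le Td$ and (10) holds at $\beta=v$ for $A\in\{A_1,A_2\}$ and $\sigma\in\{\sigma_1,\sigma_2\}$. At a vertex, we delete the terms of hidden observations from all these sums, while keeping $|A|$ unchanged. Thus $\Lambda(v)$ and regularity are $\mathcal G$-measurable.

Let $0<\delta\le\delta_0=\min\{c_0/8,1/16\}$, and take $\kappa$ from Proposition 4 below. A *short step* is a pair $u\in V$, $v\in V\cap B_R$ with
$$u\to v,\qquad\|u-v\|\le\kappa\sigma_0.$$
We allow $u=v$. Let $M$ be the number of short steps, and $M_{\rm irr}$ the number with irregular $v$. We choose $T$ first and $\delta$ last.

*Step 2: the expected number of short steps.* By (8) and Propositions 2(iii) and 4(i),
$$E[M_{\rm irr}\mathbf 1_{\mathcal E}]\le(CN)^{d/2}n^{-d}\,E\sum_{v\in V\cap B_R}|\det Z_v|\,e^{\delta_0\Lambda(v)}\mathbf 1\{v\text{ irregular}\}.\tag{11}$$
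Restoring the hidden terms can only increase the right side: it increases each $\Lambda_\sigma$ and leaves the sums of $D_i$ unchanged. We restore them for this estimate.

Fix a $d$-set $I\subset\mathcal I_1$, with matrix $Z$ and with margin hyperplanes meeting at $v$. Keeping $Z,A_1,A_2$ fixed, define $\Lambda$ and irregularity at every $\beta\in B_R$. Put $G(\beta)=e^{\delta_0\Lambda}\mathbf 1\{\text{irregular}\}$ on $B_R$, and $G=0$ elsewhere. Almost surely $G$ is lower semicontinuous at $v$, since for $v\in B_R$ no other observation is on the margin there.

The set $\{\beta:\max_{i\in I}|e_i(\beta)|\le\zeta\}$ has volume $(2\zeta)^d/|\det Z|$ and shrinks to $v$. Fatou's lemma gives the Kac–Rice bound
$$E[|\det Z|G(v)]\le\liminf_{\zeta\downarrow0}(2\zeta)^{-d}\int_{B_R}E\big[(\det Z)^2G(\beta)\chi\big]\,d\beta,\tag{12}$$
where $\chi=\prod_{i\in I}\mathbf 1\{|e_i(\beta)|\le\zeta\}$.

At fixed $\beta$, write $\Lambda=\|Z\|^2+\Lambda'$, and let $\mathcal F$ be the event that one of the four instances of (10) fails. Both $\Lambda'$ and $\mathcal F$ depend only on observations outside $I$. Proposition 3, Cauchy–Schwarz and Jensen's inequality give
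$$Ee^{\Lambda'/8}\le C^d,\qquad P(\mathcal F)\le C^de^{-cTd}.$$
A $1/4$-net and (A1) give $E[e^{c_0\|Z\|^2/2}\chi]\le(9C_0\zeta)^d$. We also have
$$(\det Z)^2\le\|Z\|^{2d}\le(Cd)^de^{c_0\|Z\|^2/4},\qquad G\le e^{2\delta_0\Lambda-\delta_0Td}+e^{\delta_0\Lambda}\mathbf 1_{\mathcal F}.$$
By independence and Cauchy–Schwarz, the integrand in (12) is at most $(Cd\zeta)^de^{-cTd}$, with constants independent of $T$ and $\delta$.

There are at most $n^d/d!$ sets $I$, and $\operatorname{vol}(B_R)\le(C/N)^{d/2}$. Thus (11) is at most $C^de^{-cTd}$. Fix $T$ large enough that
$$E[M_{\rm irr}\mathbf 1_{\mathcal E}]\le e^{-d}.\tag{13}$$

A regular $v$ has at most $e^{\delta Td}$ vertices within distance $\kappa\sigma_0$. Sum (8) over these pairs, and use $M\le e^{2s\ell}$ outside $\mathcal E$. This gives
$$EM\le e^{(\delta T+C\eta)d}+2e^{-d}.\tag{14}$$

*Step 3: short steps use observations near the pooled margin.* Work on the event of Theorem 1, and let $(u,v)$ be a short step with regular $v$. For $\|h\|=\sigma_1$, (10) and Proposition 4(iii) give
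$$(\widehat L+g)(v+h)-(\widehat L+g)(v)\ge\tfrac12c_2\sigma_1^2-4T\sigma_0\sigma_1>0.$$
By convexity,
$$\|v-\widehat\beta\|\le\sigma_1.\tag{15}$$

Let $J=\{i\le N:|e_i(\widehat\beta)|\le\sigma_2\}$. Since
$$\sum_{i\in I(v)}|e_i(\widehat\beta)|\le\sqrt d\,\|Z_v\|\sigma_1\le d\sigma_2/2,$$
at least half of $I(v)$ lies in $J$.

To bound $|J|$, put $\alpha=2(\widehat\beta-v)/\sigma_2$ and $x_i=|e_i(v)|/\sigma_2$. Each $i\in J$ is not hidden and satisfies $x_i\le1+|z_i^\top\alpha|/2$. So either $x_i\le3$ or $|z_i^\top\alpha|-x_i\ge1$. Consequently,
$$|J|\le d+e^3\Lambda_{\sigma_2}(A_2,v).$$

Let $K(u,v)$ be the set of $i\in[N]\setminus I(v)$ whose margin hyperplane meets the segment $[u,v]$. Suppose that $\delta T\le1/20$. With (10) and Proposition 4(ii), we obtain
$$|J|\le C_3md,\qquad|I(v)\cap J|\ge d/2,\qquad|K(u,v)|\le md/20,\tag{16}$$
where $C_3$ does not depend on $\delta$.

*Step 4: random assignment to machines.* We may draw the sample first and then choose $\mathcal I_1$ as a uniform $n$-subset of $[N]$. Condition on the sample. This fixes $\widehat\beta$ and $J$. For any two points $u,v\in U$ with $|I(u)|=|I(v)|=d$, it also fixes whether (16) holds. Let $M'$ count the short steps that satisfy (16). We may suppose that $|J|\le C_3md$, since otherwise $M'=0$.

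The variable $W=|J\cap\mathcal I_1|$ is hypergeometric with mean $|J|/m\le C_3d$. Hypergeometric variables obey the Chernoff bounds for the corresponding binomial variables [20, Theorem 4]. Hence the event
$$\mathcal A=\{W<|J|/m+d/12\}$$
fails with probability at most $e^{-c_3d}$, where $c_3>0$ depends only on $C_3$.

Fix a pair satisfying (16), and note that $I(u)\subset I(v)\cup K(u,v)$. By the second form of (3), whether the pair is a short step depends only on which elements of $I(v)\cup K(u,v)$ belong to $\mathcal I_1$. This set has at most $md$ elements.

Condition on any assignment of these elements that makes the pair a short step. Then $I(v)\subset\mathcal I_1$, and each remaining index belongs to $\mathcal I_1$ with probability between $1/m-d/n$ and $2/m$. Put $j=|I(v)\cap J|$. We have $W\ge j+W'$, where $W'$ counts the remaining indices in $J\cap\mathcal I_1$. It is hypergeometric with mean at most $2C_3d$, and
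$$j+EW'\ge\frac{|J|}m+j\Big(1-\frac1m\Big)-\frac d{20}-\frac{C_3md^2}n\ge\frac{|J|}m+\frac d6 .$$
The last inequality uses $m\ge2$, $j\ge d/2$ and (A5).

After decreasing $c_3$, the event $\mathcal A$ therefore has conditional probability at most $e^{-c_3d}$. Summing over pairs and averaging over the sample gives $E[M'\mathbf 1_{\mathcal A}]\le e^{-c_3d}EM$. Hence
$$P(M'\ge1)\le e^{-c_3d}(1+EM).$$

Now choose $\delta\le\delta_0$ with $\delta T\le\min\{1/20,c_3/2\}$. By (13), (14) and Step 3,
$$P(M\ge1)\le Ce^{-cd}.$$
On the event of Theorem 1, if $\|X\|\le c_0R/4$, then every $\beta^{(t)}$ with $t\ge2$ lies in $V\cap B_R$, by Step 1 of that proof. If also $M=0$, every subsequent step is longer than $\kappa d/n$. This proves the first assertion and the upper bound on $P(\mathcal N\ge1)$.

*Step 5: the lower bound.* Let $\mathcal N'$ count the regular $v\in V\cap B_R$ with $v\to v$, and set it to zero outside the event of Theorem 1. By (9) and (13),
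$$E\mathcal N'\ge e^{-Cd\eta}-2e^{-d}-2e^{-2s\ell}\ge e^{-d}.$$

If $u$ and $v$ are both counted, (15) gives $\|u-v\|\le2\sigma_1$. With $x_i=|e_i(v)|/\sigma_2$, regularity of $u$ then gives $\sum_{i\in I(u)}x_i\le d$. Since $I(u)$ determines $u$,
$$\mathcal N'\le e^d\prod_i(1+e^{-x_i})\le\exp\{2d+\Lambda_{\sigma_2}(A_1,v)\}\le e^{Cd},$$
where the product is over the indices in $\mathcal I_1$ that are not hidden. Therefore
$$P(\mathcal N\ge1)\ge e^{-Cd}E\mathcal N'\ge e^{-(C+1)d}.\qquad\square$$

**Proposition 3.** *Fix $\beta\in U$, $0<\sigma\le r$ and $A\subset[N]$. With all terms retained,*
$$Ee^{\Lambda_\sigma(A,\beta)/4}\le5^de^{C|A|\sigma},$$
*and (10) holds with probability at least $1-e^{Cd-c|A|\sigma}$.*

**Proof of Proposition 3.** The unit ball lies in the convex hull of twice a $1/2$-net of the sphere, and the net can be chosen with at most $5^d$ points. The sum defining $\Lambda_\sigma$ is convex in $\alpha$, so it is bounded by its maximum over the doubled net.

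The function $e^{\phi/2}-1$ is decreasing and integrable. Hence (2) gives
$$Ee^{\phi(x)/2}\le1+C\sigma,\qquad Ee^{(2Y-x)_+}\le1+C\sigma.$$
Cauchy–Schwarz and independence prove the moment bound for every $\sigma>0$. Markov's inequality then gives the first part of (10).

For $\|h\|=\sigma$, (A2) gives $ED_i(h)\ge c_0\sigma^2/4$. Since $D_i(h)\le(|z_i^\top h|-|e_i(\beta)|)_+$, inequality (2) gives $ED_i(h)^2\le C\sigma^3$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain
$$P\Big(\sum_{i\in A}D_i(h)\le\tfrac12|A|\,ED_1(h)\Big)\le\exp\Big(-\frac{|A|(ED_1(h))^2}{8ED_1(h)^2}\Big)\le e^{-c|A|\sigma}.$$

The sum of the $D_i$ is convex, nonnegative, and at most $2\sigma\Lambda_{2\sigma}(A,\beta)$ on the ball of radius $2\sigma$. Under the first part of (10), it is therefore $2C_2|A|\sigma$-Lipschitz on the ball of radius $\sigma$. A net of mesh $c\sigma$ and size $C^d$ completes the proof. □

**Proposition 4.** *For each $\delta>0$, there is $\kappa\in(0,1/2)$, depending only on $\delta$, such that every $v\in V\cap B_R$ has the following properties.*

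*(i) At most $e^{\delta\Lambda(v)}$ vertices $u\in V$ satisfy $\|u-v\|\le\kappa\sigma_0$.*

*(ii) For each such $u$, $|K(u,v)|\le\delta m\Lambda(v)$.*

*(iii) If such a vertex satisfies $u\to v$, then $\|\nabla\widehat L(v)-\nabla L(\theta)\|\le4\Lambda(v)/n$.*

**Proof of Proposition 4.** Write $\Lambda=\Lambda(v)$, $x_i=|e_i(v)|/\sigma_0$ and $\alpha=(u-v)/(\kappa\sigma_0)$. An index $i\in K(u,v)$ is not hidden and satisfies $x_i\le\kappa|z_i^\top\alpha|$. Hence $x_i\le2\kappa(|z_i^\top\alpha|-x_i)$.

For $k=1,2$, put $K_k=K(u,v)\cap A_k$ and $\Lambda^{(k)}=\Lambda_{\sigma_0}(A_k,v)$. With $\kappa'=2\sqrt\kappa+2/\log(1/\kappa)$, we obtain
$$\sum_{i\in K_k}x_i\le2\kappa\Lambda^{(k)},\qquad|K_k|\le\kappa'\Lambda^{(k)},\qquad\sup_{\|\alpha'\|\le1}\sum_{i\in K_k}|z_i^\top\alpha'|\le2\Lambda^{(k)}.\tag{17}$$
For the second bound, count the indices with $x_i>\sqrt\kappa$ using the first bound, and the others using $\phi(x)\ge\log(1/x)$. For the third, use $|z_i^\top\alpha'|\le(|z_i^\top\alpha'|-x_i)_++x_i$. Part (ii) follows once $\kappa'\le\delta$.

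Row $0$ of $Z_v$ consists of signs, so $d\le\|Z_v\|^2$. The vertex $u$ is determined by $\Gamma=I(u)\triangle I(v)$. Since $I(u)\setminus I(v)\subset K_1$, (17) gives
$$|\Gamma|\le2\kappa'\Lambda,\qquad\sum_{i\in\Gamma}x_i\le\kappa'\Lambda.$$
Give $\Gamma$ the weight $\prod_{i\in\Gamma}\kappa'e^{-x_i}$. For $\kappa'<1$, this is at least $(\kappa')^{2\kappa'\Lambda}e^{-\kappa'\Lambda}$. The total weight of all subsets of $\mathcal I_1$ without hidden indices is
$$\prod_i(1+\kappa'e^{-x_i})\le e^{\kappa'\Lambda}.$$
The number of vertices $u$ is thus at most $\exp\{2\kappa'(1+\log(1/\kappa'))\Lambda\}$. This proves (i) for small $\kappa$.

Finally, let $u\to v$. By (3), for some $\xi\in\partial\widehat L_1(v)$,
$$\nabla\widehat L(v)-\nabla L(\theta)=\{\nabla\widehat L(v)-\nabla\widehat L(u)\}-\{\xi-\nabla\widehat L_1(u)\}.$$
The two differences involve only indices in $I(v)\cup K_2$ and $I(v)\cup K_1$, respectively. By (17), their norms are at most
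$$\frac{\sqrt d\|Z_v\|+2\Lambda^{(2)}}N\qquad\text{and}\qquad\frac{\sqrt d\|Z_v\|+2\Lambda^{(1)}}n .$$
Each is at most $2\Lambda/n$, which proves (iii). □

## 4. An Example

Consider balanced Gaussian classes with means $\pm\mu$ and covariance $\Sigma$, as in Model 1 of [9]. Then $z=(y,\tilde z)$, where $\tilde z\sim N(\mu,\Sigma)$ is independent of the fair sign $y$. Suppose that $\|\mu\|$, $\|\theta\|$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Since $L$ is even in the intercept, we take $\theta=(0,\tilde\theta)$.

For $\beta=(\beta_0,\tilde\beta)$ near $\theta$, the variable $z^\top\beta$ has a bounded density. Given $y$ and $z^\top\beta$, the vector $\tilde z$ is normal, with covariance at most $\Sigma$ and mean of norm $O(1+|z^\top\beta|)$. This gives (A1).

The loss $L$ is a smooth function of $(\beta_0,\mu^\top\tilde\beta,\tilde\beta^\top\Sigma\tilde\beta)$, which gives the upper bounds in (A2). For the lower bound, write $\alpha=(\alpha_0,t\tilde\theta+\alpha')$ with $\tilde\theta^\top\Sigma\alpha'=0$. If $\psi$ is the density of $z^\top\theta$, then
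$$\alpha^\top\nabla^2L(\theta)\alpha=\psi(1)\big\{\alpha_0^2+(t+\mu^\top\alpha')^2+\alpha'^\top\Sigma\alpha'\big\}\ge c\|\alpha\|^2 .$$

For (A4), condition $z_S$ on $\|z_S\|\le C\sqrt d$, together with $z^\top\theta\le1/2$ for $\pi_1$ and $z^\top\theta\ge3/2$ for $\pi_2$. These are disjoint convex conditions on the Gaussian coordinates, each with probability bounded below. The conditional laws of those coordinates are log-concave. Their one-dimensional marginal densities are bounded, so their covariances are bounded below.

For a concrete case, let $\Sigma$ be the identity, and let $\mu$ have $q$ entries equal to $q^{-1/2}$ and the others zero. Take
$$m=2,\qquad q=s-1=\lfloor n^{1/8}\rfloor,\qquad\lambda=n^{-1/4},\qquad\log p\le n^{1/100},$$
with $a$ fixed. For either penalty, symmetry and $\lambda\sqrt q\to0$ show that $\tilde\theta$ is a multiple of $\mu$ with norm of order one. Also, $\nabla_jL(\theta)=0$ off $S$. Thus (A3) and (A5) hold with $\tau=\lambda$, and $q\eta\to0$.

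Here $E\mathcal N\to1$. Yet the probability that Algorithm 1 converges from even one point of $\Theta$ is at most $C\exp(-cn^{1/8})$.

## 5. Conclusions

The unsmoothed CSL iteration for a sparse SVM approaches the pooled estimator, but with two or more machines and many relevant features it does not converge. Its mean number of fixed points is the same as for a convergent method, and this mean comes from exponentially rare samples. With high probability, a stopping rule based on successive iterates never triggers after the second step if its tolerance is below $cq/n$. It triggers within $O(\log n)$ rounds if its tolerance exceeds $Cs\ell^2/n$.

Our constants are not explicit, so Theorem 3 is informative only for large $q$. The lengths of the cycles, the effect of damping, and the behavior for numbers of machines beyond (A5) remain open.
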